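# The Exact Price of Stationarity for a Human Who Accumulates Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that chooses which features a human sees also determines what she learns. Noti, Donahue, Kleinberg and Oren showed that always displaying the same features is optimal when features are independent, the outcome is linear, and each coefficient is learned along an exogenous curve. Later work found that such stationary choices can be arbitrarily bad under correlation.

We study a human who learns from outcomes: she holds a model that minimizes a prior penalty plus its accumulated expected loss. This describes Bayesian updating and regularized regression when each round contains many cases, and it includes the model of Noti et al. We allow arbitrary correlations, model classes and nonnegative losses. For every nonincreasing summable sequence of discount weights, we determine exactly the worst-case ratio between the best stationary sequence and the best sequence. The ratio is 1 precisely when the horizon is fixed. Under exponential discounting it is at most $1/(1-e^{1-e})\approx1.219$, and this constant is sharp.

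Conversely, among smooth Markov rules that update beliefs over finitely many hypotheses from their loss differences, only evidence accumulation makes stationarity optimal for every fixed horizon. With one sampled case per round, our guarantee extends to ridge regression and exponential weights, up to a factor that tends to 1 with the influence of a single case. For the delta rule, the ratio over $T$ rounds is $\Theta(\sqrt T)$.

## 1 Introduction

A system that orders tests for a doctor affects both today's diagnosis and what the doctor will know tomorrow. Its designer can commit to one panel of tests. Alternatively, the designer can plan a curriculum that begins with familiar tests and introduces better ones gradually. A fixed panel is much easier to choose, audit and deploy, so we would like to know how much accuracy it gives up.

Noti et al. [14] proved that in their model it gives up nothing: some *stationary* sequence of feature subsets is optimal. They asked what happens with correlated features, other losses and nonlinear models. Guan, Raman and Fang [8] showed that with correlated features, and a human who imputes the hidden ones, stationary sequences can lose an unbounded factor.

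In both papers, a belief approaches the truth at a pace set by how often its feature has been displayed. The prediction errors that the human makes play no role in her learning. We show that when her beliefs are driven by accumulated errors, stationarity is optimal or nearly optimal under the standard time preferences, whatever the correlations, the loss or the model class.

**The Cost of Changing a Mind.** A human who weighs evidence abandons a belief only after it has predicted badly for long enough. The algorithm pays for those bad predictions. A curriculum can change when the payment is made, but it cannot reduce the total below that of the best fixed display. Its value therefore comes entirely from discounting, and our main result measures that value.

**Model Summary.** In round $t$ the algorithm displays a feature set $A_t$, and the human handles many cases. A model $\theta$ has expected loss $\ell_A(\theta)\ge0$ under display $A$. It also has a penalty $c(\theta)\geq 0$, which measures how implausible she initially finds it. At every moment she uses a model minimizing its penalty plus its total loss on the displays seen so far. We call such a human an *accumulator*. The algorithm minimizes her total loss, with round $t$ weighted by $w_t$.

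**Example.** A doctor favors an old theory, with penalty 0, over a new one, with penalty 6. Under a familiar test the two theories have losses 4 and 1. Under a novel test they have losses 6 and 0. She switches once the old theory has fallen behind by 6. Table 1 lists the sequences of length two.

| Sequence | Round losses | Total | Total with weights $(1,\frac12)$ |
|---|---|---|---|
| familiar, familiar | 4, 4 | 8 | 6 |
| novel, novel | 6, 0 | **6** | 6 |
| familiar, novel | 4, 3 | 7 | **5.5** |
| novel, familiar | 6, 1 | 7 | 6.5 |

*Table 1: In the third row, the doctor switches halfway through the second round.*

Without discounting, the order of the tests is irrelevant and a stationary sequence wins. With discounting, a curriculum gains a factor of $12/11$. Our main theorem implies that no instance with these weights allows a larger gain.

**Summary of Analytical Results.** The *price of stationarity* $R(w)$ is the worst-case ratio, over all accumulators and all finite menus of displays, between the best stationary loss and the optimal loss.

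- Theorem 5.1 gives a formula for $R(w)$ for all nonincreasing summable weights. The worst case already occurs in linear regression, with two candidate models and one displayed feature.
- Theorem 5.2 shows that $R(w)=1$ exactly for fixed horizons, and that the supremum over exponential discounting is $1/(1-e^{1-e})$.
- Theorem 6.1 is a converse. Consider a smooth Markov rule that updates beliefs over finitely many hypotheses from their loss differences, and let displays change at arbitrary times. Stationarity is optimal in every fixed-horizon problem if and only if the rule is an accumulator.
- Theorem 7.1 treats one sampled case per round, for ridge regression with bounded features and exponential weights with bounded losses. The extra factor depends only on a bound on the influence of one case.
- Theorem 7.2 shows that for the delta rule, with steps that do not overshoot, the worst-case ratio over $T$ rounds is $\Theta(\sqrt T)$.

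## 2 Related Literature

The closest works are [14] and [8]. The human of [14] is an accumulator (Section 3.1), and for that special case they prove exact optimality under exponential discounting. The human of [8] learns in a different way, so our bounds do not conflict with their negative result. Guo and Spiess [9] study which features to highlight for a human decision maker.

In rising bandits, a constant policy is optimal for a fixed horizon [11]. Song et al. [16] extend this to additive combinatorial rewards. For other rewards, their guarantee deteriorates with the distance from additivity. We assume no additivity across features.

An accumulator runs follow-the-regularized-leader in continuous time. The path independence of its loss (Lemma 4.1) is an envelope identity [13], familiar from online learning [12] and market making [1]. Assos, Dagan and Daskalakis [2] use it to show that a constant strategy is optimal against replicator dynamics in zero-sum games. Our warm-up is the common-interest counterpart of that observation. In general-sum games, time-varying strategies can exploit such learners [6, 10]. Our contributions are the exact effect of discounting under a common objective, the converse, and the bounds for sampled learners.

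Section 7 uses standard tools: the ridge regression identity [18], the analysis of exponential weights [7], a PAC-Bayesian inequality [4], and the loss bound for gradient descent [5]. The curriculum in Theorem 7.2 is modeled on stimulus fading [17].

## 3 Model and Preliminaries

Cases $(x,y)$ come from a fixed, arbitrary distribution. The algorithm has a finite menu $\mathcal A$ of displays, such as all sets of at most $k$ out of $n$ features. A model $\theta\in\Theta$ specifies a prediction under each display, and its expected loss under $A$ is $\ell_A(\theta)\in[0,\infty)$. We write $x_A$ for $x$ with the hidden coordinates set to zero.

### 3.1 The Human

Round $t=0,1,\dots$ occupies the time interval $[t,t+1)$. Let $N_A(s)$ be the time for which $A$ has been displayed by time $s$. Until Section 7, cases are plentiful and evidence accrues at its expected rate.

**Definition 3.1.** An *accumulator* has a penalty $c:\Theta\to[0,\infty)$ with minimum 0, such that
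$$F(N)=\min_{\theta\in\Theta}\Big\{c(\theta)+\sum_A N_A\,\ell_A(\theta)\Big\}$$
is attained for every $N\ge0$. At time $s$ she uses a minimizer $\theta_s$ for $N(s)$. Her loss in round $t$ is $\int_t^{t+1}\ell_{A_t}(\theta_s)\,ds$.

The definition covers the following learners.

*Regularized regression.* Take $\ell_A(h)=\mathbb E(y-h\cdot x_A)^2$ and $c(h)=\|h-h^0\|^2/\eta$. This is ridge regression, or the posterior mean under a Gaussian prior centered at the initial belief $h^0$. Other penalties, nonlinear predictors and classification losses are equally allowed.

*Bayesian updating.* Let $\theta$ be a distribution $q$ over predictors, from which the human draws one to use. Take $c(q)=\mathrm{KL}(q\|\pi)/\beta$ for a prior $\pi$ with finite expected losses. The minimizer is proportional to $\pi\exp(-\beta\sum_AN_A\ell_A)$ [3]. With log loss, $\beta=1$ is Bayes' rule, and other values describe under- or overreaction. The prior may be misspecified.

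*The model of [14].* There, features are independent, feature $i$ has coefficient $a_i$, and her squared error about it is $d_i\phi(j)$ after $j$ displays, with $\phi$ nonincreasing. Take $\Theta=\mathbb N^n$ and
$$\ell_A(j)=\text{const}+\sum_{i\notin A}a_i^2+\sum_{i\in A}d_i\phi(j_i),\qquad c(j)=\sum_i d_i\sum_{r<j_i}\big(\phi(r)-\phi(j_i)\big).$$
Suppose feature $i$ has been displayed for time $m_i$. Raising $j_i$ by one changes the objective by $d_i(\phi(j_i)-\phi(j_i+1))(j_i+1-m_i)$. Hence $j_i=\lfloor m_i\rfloor$ is a minimizer, and the round losses are those of [14].

*Populations.* Finitely many accumulators who share a display form one accumulator. Take the product of their model classes, and add their penalties and losses.

### 3.2 The Algorithm

The algorithm has weights $1=w_0\ge w_1\ge\dots\ge0$ with $H=\sum_tw_t<\infty$. A *fixed horizon* $T$ means $w_t=\mathbf 1\{t<T\}$. *Exponential discounting* means $w_t=\delta^t$ with $\delta\in(0,1)$.

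The loss $L(\mathcal S)$ of a sequence $\mathcal S=(A_t)_{t\geq0}$ is the weighted sum of its round losses. We write $L(A)$ for the loss of the stationary sequence that always displays $A$.

**Definition 3.2.** The price of stationarity $R(w)$ is the least $R$ such that $\min_AL(A)\le R\cdot L(\mathcal S)$ for every accumulator, menu and sequence $\mathcal S$.

## 4 Warm-up: Feature Selection with a Fixed Horizon

The first two results hold for all piecewise-constant schedules of displays, including those that switch at non-integer times.

**Lemma 4.1.** An accumulator's total loss up to time $s$ is $F(N(s))$.

*Proof.* Consider an interval $[s_0,s_1]$ on which $A$ is displayed. There $f(s)=F(N(s))$ is concave and nondecreasing, and $\ell_A(\theta_s)$ is a supergradient at $s$. The function is continuous at $s_1$ because it is concave and nondecreasing. It is continuous at $s_0$ because $0\le f(s)-f(s_0)\le(s-s_0)\ell_A(\theta_{s_0})$. So the integral of the supergradient is $f(s_1)-f(s_0)$. Sum over the intervals and use $F(0)=0$. ∎

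Define the static problem
$$V(s)=\min_{A,\theta}\{c(\theta)+s\,\ell_A(\theta)\}.\tag{1}$$

**Proposition 4.2.** For a fixed horizon $T$, the optimal loss is $V(T)$, and a stationary sequence attains it.

*Proof.* Any schedule has loss
$$c(\theta_T)+\sum_AN_A(T)\ell_A(\theta_T)\ \ge\ c(\theta_T)+T\min_A\ell_A(\theta_T)\ \ge\ V(T).$$
Always displaying a minimizer $A$ of (1) at $s=T$ has loss $V(T)$. ∎

For ridge regression with a linear outcome and independent standardized features, including feature $i$ lowers the objective in (1) by $s\big(a_i^2-(a_i-h_i^0)^2/(1+\eta s)\big)$. This is the tradeoff between informativeness and divergence identified in [14]. Their conclusions about patience also have a general counterpart.

**Proposition 4.3.** As $s$ grows, the minimizers $(A,\theta)$ of (1) have nonincreasing loss $\ell_A(\theta)$ and nondecreasing penalty $c(\theta)$. For all large $s$, the display minimizes $\inf_\theta\ell_A(\theta)$.

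*Proof.* Let $(c,\ell)$ and $(c',\ell')$ be the values at minimizers for $s<s'$. Adding the two optimality inequalities gives $\ell'\le\ell$. Then $c+s\ell\le c'+s\ell'$ gives $c\le c'$. The last claim holds because the menu is finite and $V(s)/s\to\min_A\inf_\theta\ell_A(\theta)$. ∎

## 5 Feature Selection with Discounting

### 5.1 The Price of Stationarity

For $q\in[0,1]$, let
$$\Gamma(q)=\frac1H\sum_t\min\{q,w_t\}.$$
This is a concave increasing bijection of $[0,1]$. Its inverse $\psi$ is therefore convex and increasing. Define
$$D(p)=\sum_{u:\,w_u>0}\frac{w_u}{H}\,\psi\Big(\min\Big\{1,\frac p{w_u}\Big\}\Big)-p,\qquad \kappa(w)=\max_{0\le p\le1}D(p).$$
The function $D$ is continuous, with $D(0)=0$ and $D(p)\le1-p$. Hence $0\le\kappa(w)<1$.

**Theorem 5.1.** For all weights as in Section 3.2,
$$R(w)=\frac1{1-\kappa(w)}.$$
The ratio is attained in an instance with squared loss, correlated $\pm1$ features, budget $k=1$, and two linear models.

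**Theorem 5.2.**

(a) $R(w)=1$ if and only if $w$ is a fixed horizon.

(b) Under exponential discounting, $R(w)\le1/(1-e^{1-e})$ for every $\delta$, and $R(w)$ tends to this value as $\delta\to1$.

We view the weights as a random horizon. For $q\in(0,1)$ let $Q(q)=\#\{t:w_t>q\}$, and put $\tau=Q(U)$ with $U$ uniform on $(0,1)$. Then
$$\{\tau>t\}=\{U<w_t\},\qquad \mathbb E\tau=H,\qquad \Gamma'=Q/H\ \text{ almost everywhere}.$$
By Lemma 4.1,
$$L(\mathcal S)=\mathbb E\,F(N(\tau))=\mathbb E\,c(\theta_\tau)+\sum_{u:\,w_u>0}w_u\,\mathbb E\big[\ell_{A_u}(\theta_\tau)\mid\tau>u\big].\tag{2}$$

Let $H_j=\sum_{t\ge j}w_t$. For $q>0$ we have $H\Gamma(q)=\min_{j\ge1}(jq+H_j)$, where $j$ ranges over integers. Consequently
$$\psi(p)=\max_{j\ge1}\frac{Hp-H_j}{j}\qquad(0<p\le1).\tag{3}$$

### 5.2 Near-Optimality of Stationary Sequences

Fix a sequence $\mathcal S$ of finite loss, with beliefs $\theta_t$. We will choose a random round of $\mathcal S$ and use its display forever. The distribution of this round depends only on the weights.

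To bound the stationary loss, we compare the human's belief with the beliefs that she reaches under $\mathcal S$. A belief's penalty is paid once, whereas its loss is paid in every round. We therefore use the beliefs with large penalties for the long horizons. Let $p(a)=\Pr(c(\theta_\tau)>a)$.

**Lemma 5.3.** For every $u$ with $w_u>0$,
$$L(A_u)\le H\,\mathbb E\big[\ell_{A_u}(\theta_\tau)\mid\tau>u\big]+\int_0^\infty\psi\Big(\min\Big\{1,\frac{p(a)}{w_u}\Big\}\Big)\,da.$$

*Proof.* Partition $(0,1)$, up to a null set, into intervals $I_t$ of length $\Pr(\tau=t\mid\tau>u)$. Arrange them from left to right in decreasing order of $c(\theta_t)$, breaking ties by $t$. Put $\vartheta(v)=\theta_t$ for $v\in I_t$.

In the minimum defining $F$ at horizon $Q(q)$, use the model $\vartheta(\Gamma(q))$. This gives
$$L(A_u)\le\int_0^1c\big(\vartheta(\Gamma(q))\big)\,dq+\int_0^1Q(q)\,\ell_{A_u}\big(\vartheta(\Gamma(q))\big)\,dq.$$
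The substitution $v=\Gamma(q)$ turns the second integral into $H\,\mathbb E[\ell_{A_u}(\theta_\tau)\mid\tau>u]$.

For the first integral, the set $\{v:c(\vartheta(v))>a\}$ is, up to a null set, an initial interval of length
$$\Pr(c(\theta_\tau)>a\mid\tau>u)\le\min\{1,p(a)/w_u\}.$$
Its preimage under $\Gamma$ has measure at most $\psi(\min\{1,p(a)/w_u\})$. Integrating over $a$ finishes the proof. ∎

**Lemma 5.4.** There are numbers $0\le\mu_u\le w_u/H$ with sum $1-\kappa(w)$ such that
$$\Lambda(p):=\sum_{u:\,w_u>0}\mu_u\,\psi\big(\min\{1,p/w_u\}\big)\le p\qquad\text{for all }p\in[0,1].$$

*Proof.* If $\kappa=0$, take $\mu_u=w_u/H$. Otherwise, fill $\mu_0,\mu_1,\dots$ to their upper limits in order until the sum reaches $1-\kappa$. Let $u^*$ be the last index with $\mu_{u^*}>0$.

Suppose $p\ge w_{u^*}$. The omitted mass $\kappa$ lies on indices $u\geq u^*$, where $w_u\le p$ and the factor $\psi$ equals 1. Hence $\Lambda(p)=D(p)+p-\kappa\le p$.

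On $[0,w_{u^*}]$ we have $\Lambda(p)=\sum_{u\le u^*}\mu_u\psi(p/w_u)$. This function is convex and is at most $p$ at both endpoints, so it is at most $p$ throughout. ∎

*Proof of the upper bound in Theorem 5.1.* Multiply Lemma 5.3 by $\mu_u$ and sum over $u$. By Lemma 5.4 and (2),
$$\sum_u\mu_uL(A_u)\le\sum_{u:\,w_u>0}w_u\,\mathbb E\big[\ell_{A_u}(\theta_\tau)\mid\tau>u\big]+\int_0^\infty p(a)\,da=L(\mathcal S).$$
The left side is at least $(1-\kappa)\min_AL(A)$. ∎

### 5.3 A Matching Curriculum

*Proof of the lower bound in Theorem 5.1.* Choose $p\in(0,1]$ with $D(p)=\kappa$. This is possible because $D(1)=D(0)$. For each $u$ with $w_u>0$, let $p_u=\min\{1,p/w_u\}$ and let $j_u$ attain (3) at $p_u$. When $p_u=1$, take $j_u=1$. Define
$$b_u=\frac{1-\mathbb E\min\{1,\tau/j_u\}}H=\frac1H\Big(1-\frac{H-H_{j_u}}{j_u}\Big)\in[0,1].$$

There are two models. The old one has penalty 0, and loss $b_u+1/j_u$ under display $u$. The new one has penalty 1, and loss $b_u$ under display $u$. The displays with $p_u=1$ coincide, so the menu is finite. Every stationary sequence has loss
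$$Hb_u+\mathbb E\min\{1,\tau/j_u\}=1.$$

Let $\mathcal S$ use display $u$ in round $u$. Bound $F(N(\tau))$ using the new model when $U\le p$, and the old model otherwise. Since $\Pr(\tau>u,\,U>p)=w_u(1-p_u)$,
$$L(\mathcal S)\le p+\sum_uw_u\Big(b_u+\frac{1-p_u}{j_u}\Big)=p+\sum_u\frac{w_u}H\big(1-\psi(p_u)\big)=1-\kappa.$$

It remains to realize these losses by regression. Let $y$ be a uniform sign. For each display, let $x_u$ be a randomly flipped copy of $y$ with correlation $\rho_u=\sqrt{1-b_u}$. A coefficient $h$ on this feature alone has squared loss $b_u+(h-\rho_u)^2$. Give the new model the coefficients $\rho_u$ and the old model the coefficients $\rho_u-j_u^{-1/2}$. Always using the empty display has loss $H\ge1$, so allowing it changes nothing. ∎

A Bayesian with prior odds $e^{-\beta}$ on the new model has a function $F$ within $(\ln2)/\beta$ of the one above. Restricting to Bayesian accumulators therefore does not lower $R(w)$.

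### 5.4 The Role of the Algorithm's Patience

*Proof of Theorem 5.2.* (a) Proposition 4.2 handles fixed horizons. For other weights, let $t$ be the first index with $w_t<1$, so that $p=w_t\in(0,1)$. Since $H=t+H_t$, we have $\Gamma(p)=(tp+H_t)/H>p$. Hence $q=\psi(p)<w_t$, and so
$$Hp=H\Gamma(q)<tq+H_t.$$
Thus $D(p)=(tq+H_t)/H-p>0$.

(b) The function $D$ is convex on each interval $[\delta^{t+1},\delta^t]$, so it suffices to consider $p=\delta^t$. The terms with $u\ge t$ sum to $p$. Using (3) with $H_j=H\delta^j$, and writing $i=t-u$, we get
$$D(\delta^t)=\delta^t\sum_{i=1}^t\max_{j\ge1}\frac{1-\delta^{j-i}}j.\tag{4}$$

Let $r=-\ln\delta$, and for $v\geq0$ let $g(v)=\sup_{z>0}(1-e^{v-z})/z$. The function $g$ is nonincreasing, and the $i$th summand in (4) is at most $r\,g(ri)$. Therefore
$$D(\delta^t)\le e^{-v}\int_0^vg\qquad\text{at }v=rt.$$

For $v>0$, the supremum defining $g(v)$ is attained where $v=z-\ln(1+z)$, and it equals $1/(1+z)$. Changing variables to $z$ gives
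$$e^{-v}\int_0^vg=(1+z)e^{-z}\int_0^z\frac{\zeta\,d\zeta}{(1+\zeta)^2}=e^{-z}\big((1+z)\ln(1+z)-z\big).$$
The derivative of the last expression is $ze^{-z}(1-\ln(1+z))$. Its maximum is thus $e^{1-e}$, attained at $z=e-1$, that is, at $v=e-2$. So $\kappa\le e^{1-e}$.

Now let $r\to0$ with $t=\lfloor(e-2)/r\rfloor$. The $i$th summand of (4), divided by $r$, is the supremum defining $g(ri)$ restricted to $z\in\{r,2r,\dots\}$. It lies in $[0,1]$, and it tends to $g(v)$ whenever $ri\to v>0$. Dominated convergence gives $D(\delta^t)\to e^{1-e}$. ∎

No constant bounds the price for all time preferences. Taking $p=w_1$ gives $R(w)\ge1/(w_1+1/H)$, which is large for a strongly present-biased algorithm with a long future.

Under exponential discounting, a single instance of the static problem also gives a good display.

**Proposition 5.5.** Let $w_t=\delta^t$, and let $A$ minimize (1) at $s=H$. Then $L(A)\le\frac e{e-1}L(\mathcal S)$ for every $\mathcal S$.

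*Proof.* Using the minimizing model at every horizon gives $L(A)\le V(H)$. By Proposition 4.2 and the nonnegativity of penalties and losses,
$$L(\mathcal S)\ge\mathbb E\,V(\tau)\ge V(H)\,\mathbb E\min\{1,\tau/H\}.$$
Write $H=j+f$ with $j$ an integer and $0\le f<1$. Then
$$1-\mathbb E\min\{1,\tau/H\}=\delta^j\big(1-(1-\delta)f\big)\le e^{-(1-\delta)H}=1/e.\qquad∎$$

## 6 Which Learners Make Stationarity Optimal?

We now start from a general learning rule. The human holds a belief $p$ in the open simplex $\Delta$ over $m$ hypotheses. A display gives a vector $\ell\in\mathbb R^m$ of losses, one for each hypothesis. She incurs loss at rate $p\cdot\ell$ and updates by $\dot p=G(p,\ell)$.

We call $G$ a *smooth Markov rule* if it satisfies three conditions:

- $G$ is smooth on $\Delta\times\mathbb R^m$.
- For constant $\ell$, solutions stay in $\Delta$ for all positive times.
- Adding a constant to all coordinates of $\ell$ does not change $G$.

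This class includes rules with forgetting, confirmation bias, or a nonlinear response to evidence.

**Theorem 6.1.** For a smooth Markov rule, the following are equivalent.

(i) For every initial belief, every finite menu of nonnegative loss vectors and every $T>0$, some constant schedule minimizes the total loss on $[0,T]$ among all piecewise-constant schedules.

(ii) For every initial belief there is a penalty, independent of the menu, under which the rule is an accumulator. Its models are beliefs $q\in\Delta$, with losses $q\cdot\ell$.

*Proof.* Proposition 4.2 shows that (ii) implies (i). Assume (i). Let $P(p,\ell,T)$ and $C(p,\ell,T)$ be the belief and the total loss after displaying $\ell$ for time $T$, starting from $p$.

*Step 1: an averaging inequality.* We claim that for $s,t>0$, $T=s+t$ and all $\ell,\ell'$,
$$C(p,\ell,s)+C\big(P(p,\ell,s),\ell',t\big)\ \ge\ \frac sT\,C(p,\ell,T)+\frac tT\,C(p,\ell',T).\tag{5}$$
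Adding a constant to $\ell$, or to $\ell'$, changes both sides equally. We may therefore assume that both vectors are nonnegative and that their stationary losses are equal. In that case (5) follows from (i).

*Step 2: constant displays.* Equality holds in (5) at $\ell'=\ell$, so the two sides have the same gradient in $\ell'$ there:
$$\frac1t(\nabla_\ell C)\big(P(p,\ell,s),\ell,t\big)=\frac1T(\nabla_\ell C)(p,\ell,T).$$
Let $t\to0$ with $T$ fixed. We have $C(q,\ell,t)=\int_0^t\ell\cdot P(q,\ell,\sigma)\,d\sigma$ and $P(q,\ell,0)=q$, so the left side tends to $P(p,\ell,T)$. Thus $\nabla_\ell C=TP$.

Also $\partial_TC=\ell\cdot P$, so $T\partial_TC=\ell\cdot\nabla_\ell C$. It follows that $C(p,\ell/\lambda,\lambda T)$ does not depend on $\lambda>0$. With $F_p(z)=C(p,z,1)$, we obtain
$$C(p,\ell,T)=F_p(T\ell),\qquad P(p,\ell,T)=\nabla F_p(T\ell).\tag{6}$$

*Step 3: the order of displays is irrelevant.* Let $X_u$ be the vector field $G(\cdot,u)$. Differentiating the second identity in (6) at $T=0$ gives $X_u(p)=\nabla^2F_p(0)u$. So $X_u$ is linear in $u$, and $v\cdot X_u=u\cdot X_v$. Differentiating twice and polarizing gives, for all $u,v,r\in\mathbb R^m$,
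$$r\cdot\big((DX_u)X_v+(DX_v)X_u\big)(p)=2\nabla^3F_p(0)[u,v,r].\tag{7}$$

Let $K_u$ be the derivative of $r\cdot X_v=v\cdot X_r$ along $X_u$. Define $K_v$ and $K_r$ by permuting the three vectors. The left side of (7) is $K_u+K_v$, and the right side is symmetric in $u,v,r$. Hence
$$K_u+K_v=K_u+K_r=K_v+K_r,$$
and so $K_u=K_v$. As $r$ is arbitrary, $X_u$ and $X_v$ commute.

These fields are complete, because $X_{-u}=-X_u$. Their flows therefore compose additively. After any schedule with cumulative loss vector $z$, the belief is $P(p,z,1)=\nabla F_p(z)$. By the chain rule, the total loss is $F_p(z)$.

*Step 4: the penalty.* Inequality (5) now says that $F_p$ is concave. Put
$$c(q)=\sup_z\{F_p(z)-q\cdot z\}\ge0,$$
and let $\Theta$ be the set of beliefs at which $c$ is finite. Then $c(q)+q\cdot z\ge F_p(z)$, with equality at $q=\nabla F_p(z)$. In particular, $c(p)=0$. This is (ii). ∎

The proof shows that $G$ must be linear in $\ell$. If a smooth Markov rule drifts in the absence of evidence, or responds to evidence nonlinearly, then a curriculum strictly helps in some fixed-horizon problem.

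## 7 Learning from Sampled Cases

Now each round consists of one independent case. Let $\widehat L$ denote the expected weighted loss.

### 7.1 Learners Who Keep Their Evidence

The *ridge learner* predicts with the minimizer of
$$\|h-h^0\|^2/\eta+\sum_{s<t}(y_s-h\cdot x_{s,A_s})^2$$
and incurs squared loss. We assume that $\mathbb Ey^2<\infty$, and that $\eta\|x_A\|^2\le\beta$ almost surely for every display $A$.

The *exponential-weights learner* has an arbitrary prior $\pi$ over an arbitrary class of predictors, whose losses on each case lie in $[0,1]$. She draws her predictor from $q_t\propto\pi e^{-\beta Z_t}$, where $Z_t$ is a predictor's total loss before round $t$.

For both learners, $\beta$ bounds the influence of one case.

**Theorem 7.1.** For either learner and every sequence $\mathcal S$ fixed in advance,
$$\min_A\widehat L(A)\le(1+\beta)^2R(w)\,\widehat L(\mathcal S).$$
For exponential weights, the same holds against every policy that adapts to past rounds, with $(1+\beta)^2$ replaced by $(1+\beta)(1+\sqrt\beta+\beta)$.

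*Proof.* Let $F_t=F(N(t))$ be the loss of the corresponding accumulator from Section 3.1. Let $\widehat F_t$ be the same minimum with sampled losses in place of expected ones, and let $C_t$ be the learner's expected total loss in the first $t$ rounds. For a fixed sequence, $\mathbb E\widehat F_t\le F_t$, because the expectation of a minimum is at most the minimum of the expectations. We will show that
$$\mathbb E\widehat F_t\le C_t\le(1+\beta)\,\mathbb E\widehat F_t\qquad\text{and}\qquad F_t\le(1+\beta)\,\mathbb E\widehat F_t.\tag{8}$$
Then $F_t/(1+\beta)\le C_t\le(1+\beta)F_t$. Averaging over $t=\tau$ and applying Definition 3.2 proves the first claim.

*Ridge.* Put $z_s=\sqrt\eta\,x_{s,A_s}$ and $r_s=y_s-h^0\cdot x_{s,A_s}$, so that
$$\widehat F_t=\min_v\Big\{\|v\|^2+\sum_{s<t}(r_s-v\cdot z_s)^2\Big\}.$$
Let $e_t$ be the prediction error in round $t$. Completing the square gives
$$\widehat F_{t+1}-\widehat F_t=\frac{e_t^2}{1+z_t^\top\big(I+\sum_{s<t}z_sz_s^\top\big)^{-1}z_t}.$$
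The denominator lies in $[1,1+\beta]$, which proves the first part of (8).

Let $v^*$ minimize the expected objective, and put $\varepsilon_s=r_s-v^*\cdot z_s$. All sums below run over $s<t$. The first-order condition is $v^*=\sum_s\mathbb E[\varepsilon_sz_s]$, and it gives $F_t=\sum_s\mathbb E[\varepsilon_sr_s]$. For the sampled minimizer $\hat v$,
$$\sum_s\varepsilon_sr_s=\sum_s\varepsilon_s(r_s-\hat v\cdot z_s)+\hat v\cdot\sum_s\varepsilon_sz_s.$$
The Cauchy–Schwarz inequality and the independence of rounds now give
$$F_t^2\le\mathbb E\Big[\sum_s\varepsilon_s^2+\Big\|\sum_s\varepsilon_sz_s\Big\|^2\Big]\,\mathbb E\widehat F_t\le\Big((1+\beta)\sum_s\mathbb E\varepsilon_s^2+\|v^*\|^2\Big)\mathbb E\widehat F_t\le(1+\beta)F_t\,\mathbb E\widehat F_t.$$

*Exponential weights.* Here $\widehat F_t=-\beta^{-1}\ln\int e^{-\beta Z_t}d\pi$. For a random variable $\xi\in[0,1]$ and $\lambda>0$, convexity gives
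$$e^{-\lambda\mathbb E\xi}\le\mathbb Ee^{-\lambda\xi}\le1-(1-e^{-\lambda})\mathbb E\xi\le\exp\Big(-\frac{\lambda}{1+\lambda}\mathbb E\xi\Big).\tag{9}$$
Applying (9) with $\lambda=\beta$ to the draw from $q_t$ proves the first part of (8), also for adaptive policies.

Let $\bar Z_t=\sum_{s<t}\ell_{A_s}$. Jensen's inequality, followed by (9) applied to each case, gives
$$\mathbb E\widehat F_t\ge-\frac1\beta\ln\int e^{-\beta\bar Z_t/(1+\beta)}d\pi=F\Big(\frac{N(t)}{1+\beta}\Big)\ge\frac{F_t}{1+\beta}.$$

*Adaptive policies.* By (9), $\exp\big(\frac\lambda{1+\lambda}\bar Z_t-\lambda Z_t\big)$ is a supermartingale for each predictor. Write $K=\mathrm{KL}(q_t\|\pi)$. The variational inequality $\int f\,dq_t\le K+\ln\int e^fd\pi$ and Jensen's inequality yield
$$\mathbb E\int\bar Z_t\,dq_t\le(1+\lambda)\,\mathbb E\int Z_t\,dq_t+(1+1/\lambda)\,\mathbb EK.$$
We have $F_t\le K/\beta+\int\bar Z_t\,dq_t$ and $\widehat F_t=K/\beta+\int Z_t\,dq_t$. Taking $\lambda=\sqrt\beta$ gives
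$$\mathbb EF_t\le(1+\sqrt\beta+\beta)\,\mathbb E\widehat F_t\le(1+\sqrt\beta+\beta)\,C_t.$$
Apply Definition 3.2 to each realized sequence, take expectations, and use $\widehat L(A)\le(1+\beta)L(A)$. ∎

### 7.2 A Learner Who Discards It

The *delta rule* [15] corrects only the latest error. After an error $e_t=y_t-h^t\cdot x_{t,A_t}$, it sets $h^{t+1}=h^t+\eta e_tx_{t,A_t}$. We assume that $\mathbb Ey^2<\infty$ and $\eta\|x_A\|^2\le1$, so that no correction overshoots. Under the same assumptions, the ridge learner's ratio is at most 4 for every fixed horizon.

**Theorem 7.2.** For the delta rule with squared loss and fixed horizon $T$, every sequence satisfies $\min_A\widehat L(A)\le8\sqrt T\,\widehat L(\mathcal S)$. For each $T\ge4$, there is an instance with budget $k=2$ in which the ratio is at least $\lfloor\sqrt T\rfloor/351$.

*Proof. Upper bound.* Display $A$ throughout, fix any $h$, and let $\varepsilon_t=y_t-h\cdot x_{t,A}$. In round $t$, the quantity $\|h^t-h\|^2/\eta$ increases by at most
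$$2e_t\varepsilon_t-e_t^2\le2\varepsilon_t^2-e_t^2/2.$$
Hence $\widehat L(A)\le4T\ell_A(h)+2\|h-h^0\|^2/\eta$.

Apply this inequality to the pair $(A_u,h^u)$ generated by $\mathcal S$, where $u$ is uniform among the first $M=\lceil\sqrt T\rceil$ rounds. We have $\mathbb E\,\ell_{A_u}(h^u)\le\widehat L(\mathcal S)/M$. By Cauchy–Schwarz, $\|h^u-h^0\|^2/\eta\le M\sum_{t<M}e_t^2$. The ratio is thus at most $4T/M+2M\le8\sqrt T$.

*Lower bound.* Let $m=\lfloor\sqrt T\rfloor$ and $\eta=1/2$. Let $y=x_1$ be a uniform sign, with $h_1^0=0$. For $j=2,\dots,m+1$, let $x_j=\sigma_jy$ and $h_j^0=1-j/m$. The signs $\sigma_j$ are independent of each other and of $y$, and each is negative with probability $1/m^2$.

The curriculum displays $\{1,t+2\}$ in each round $t<m$, and $\{1\}$ afterwards. Put $g_t=h_1^t-t/m$ and $\nu_t=h^0_{t+2}(1-\sigma_{t+2})$, using the sign drawn in round $t$. For $t<m$,
$$e_ty_t=2/m-g_t+\nu_t,\qquad g_{t+1}=(g_t+\nu_t)/2.$$
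In $L^2$ norm, $\|\nu_t\|\le2/m$. Hence $\|g_t\|\le2/m$ and $\|e_t\|\le6/m$. From round $m$ on, the error starts at $|g_m|$ and halves in each round. The total loss is at most $36/m+16/(3m^2)\le39/m$.

Now fix a display $A$. By Jensen's inequality, the expected loss in round $t$ is at least $\ell_A(\mathbb Eh^t)$. Consider an eigendirection of the displayed features' covariance, with eigenvalue $\lambda\in(0,2]$. Let $d$ be the initial distance from the minimizer of $\ell_A$ in this direction. The mean belief contracts this distance by $1-\lambda/2$ per round.

Put $a=(1-\lambda/2)^2$. Since $a^T\le1/(1+T(1-a))$ and $1-a\le\lambda$, the direction contributes
$$\lambda d^2\sum_{t<T}a^t\ \ge\ \frac{T\lambda d^2}{1+T\lambda}=\min_v\{T\lambda v^2+(v-d)^2\}.$$
Summing over directions gives $\widehat L(A)\ge\min_h\{T\ell_A(h)+\|h-h^0\|^2\}$.

Let $\rho=1-2/m^2$, and read the coordinates outside $A$ as zero. Then
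$$\ell_A(h)=\Big(1-h_1-\rho\sum_{j\ge2}h_j\Big)^2+(1-\rho^2)\sum_{j\ge2}h_j^2.$$
As $|A|\le2$, either the expression in the first parentheses or some displayed coefficient has magnitude at least $1/3$. Since $h^0_1=0$ and $T(1-\rho^2)\ge1$, each possibility gives $\widehat L(A)\ge1/9$. The ratio is at least $m/351$. ∎

## 8 Discussion

For a human who accumulates evidence, the best fixed display is optimal over a fixed horizon and loses less than 22% under exponential discounting. These guarantees need no assumption about correlations or linearity. A large benefit from a curriculum must therefore come from the designer's time preferences or from a departure from Definition 3.1, such as discarding past evidence.

The results have limits. Our matching instance uses a two-point prior, and the price for Gaussian priors may be smaller. The sampling factors in Theorem 7.1 are not claimed to be tight, and they are weak when one case can move beliefs a great deal. We also reduce planning to a static choice among displays without making that choice computationally easy.

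Lemma 4.1 suggests an experiment. For an accumulator, reordering the same displays leaves the total undiscounted error unchanged. Measuring how far people depart from this prediction would help identify the settings in which a curriculum is worth designing.
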